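# The Information Cost of Removing Bias from Stochastic Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic mixture approximates a distribution by drawing simple components at random. Wide components give low variance, as in Variational Inference (VI), and narrow components give low bias, as in sampling. We ask how narrow the components must be, as measured by the Mutual Information of the mixture. First, we show that zero bias does not require point masses. Every density on $\mathbb R^n$ with a bounded log-Hessian is exactly a mixture of isotropic Gaussians, and a sample can be converted into a component with fewer than three gradient evaluations on average. Second, we determine the worst-case trade-off for well-conditioned log-concave targets. KL bias at most $B\in[0,n]$ costs

$$\frac n4\log\Big(n\,\min\{n,\log(1+1/B)\}\Big)+O(n\log\log n)$$

nats. Exactness therefore costs twice as much as any inverse-polynomial bias. Isotropic Gaussians attain this curve. No component family of polynomial complexity improves its leading term, including full-covariance Gaussians and arbitrary product densities.

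## 1 Introduction

An approximate inference method replaces an intractable distribution by simpler pieces. Sampling uses many points, and VI uses one broad density. Lange et al. [2021] treated both as stochastic mixtures and placed every such mixture in a plane whose axes are Expected KL and Mutual Information. Unbiased mixtures lie on the diagonal of this plane. For continuous variables, sampling lies infinitely far along it.

Their Figure 2 also marks a point (e), an unbiased mixture with finite Mutual Information. They set this point aside because it need not exist and appears hard to find. They then use a Fisher-information approximation to construct a curve from VI to sampling.

We ask where point (e) is, and what the true curve from VI to (e) looks like in high dimension. The point turns out to exist for every target with bounded log-Hessian and finite variance, and it is easy to reach from ordinary samples. In the worst case, the curve has two halves of equal cost. The first $\frac n4\log n$ nats reduce the bias from order $n$ to order one. The next $\frac n4\log n$ nats reduce it to zero.

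Section 2 fixes notation, and section 3 defines the trade-off and the component families we allow. Section 4 gives the exact Gaussian mixture. Section 5 states matching upper and lower bounds along the whole curve. Section 6 discusses earlier work and limitations. All proofs are in Appendix A.

## 2 Setup and Notation

Let $p(x)\propto e^{-V(x)}$ be a probability density on $\mathbb R^n$, with $V$ twice continuously differentiable. Call $p$ **$\beta$-smooth** if the operator norm of $\nabla^2V$ is everywhere at most $\beta$. This allows multimodal targets. For worst-case statements we use the smaller class

$$\mathcal P_n=\{p:\ \tfrac12\mathbf I\preceq\nabla^2V\preceq2\mathbf I\}.$$

Let $\mathcal Q$ be a family of component densities $q(x;\theta)$, and let $\mathcal G$ be the family of isotropic Gaussians $\mathcal N(\mu,\sigma^2\mathbf I)$ with $\sigma>0$. A mixing distribution $\psi$ over $\theta$ defines

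$$m(x)=\mathbb E_\psi[q(x;\theta)],\qquad \mathcal I=\mathcal I[x;\theta]=\mathbb E_\psi[\mathrm{KL}(q\|m)].$$

The **KL bias** of the mixture is $\mathrm{KL}(m\|p)$. For any density $p'$, we have the decomposition [Jaakkola and Jordan, 1998]

$$\mathbb E_\psi[\mathrm{KL}(q\|p')]=\mathcal I+\mathrm{KL}(m\|p').\tag{1}$$

We write $\gamma=\mathcal N(0,\mathbf I)$. Logarithms are natural, and $C$ denotes an absolute constant that may change between lines. Theorem 1 holds in every dimension. The worst-case results assume that $n$ exceeds an absolute constant.

## 3 Conceptual Framework

### 3.1 Mutual Information as variance

Let $m_T$ be the average of $T$ independent components. Lange et al. call $\mathbb E[\mathrm{KL}(m_T\|m)]$ the **KL variance**. A mixture of $T$ components has Mutual Information between $0$ and $\log T$. Applying (1) to $m_T$ with $p'=m$ therefore gives

$$\mathcal I-\log T\le\text{KL variance}\le\mathcal I.\tag{2}$$

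So $\mathcal I$ is the KL variance of a single draw, and averaging lowers it by at most $\log T$.

**Definition 1 (Pareto front).** The least information needed for bias at most $B$ is

$$F_{\mathcal Q}(p,B)=\inf\{\mathcal I:\ \psi\text{ is a mixing distribution on }\mathcal Q,\ \mathrm{KL}(m\|p)\le B\},$$

where $\inf\emptyset=\infty$.

The value $F_{\mathcal Q}(p,0)$ locates the best possible point (e). At the other end, if $p\in\mathcal P_n$ has mode $x_0$, the single component $\mathcal N(x_0,\mathbf I/2)$ has bias at most $n\log2$. The range $0\le B\le n$ thus covers the whole front.

### 3.2 Complexity of a component family

A family that contains every target has a trivial front, so a lower bound needs some restriction. Ours limits only the size of the family.

Divide $[-n,n]^n$ into cubes of side $n^{-2}$, called **cells**. Write $q(c)$ for the mass of a cell $c$, and set

$$d(q,q')=\sum_c|q(c)-q'(c)|,\qquad \mathcal Q_0=\{q\in\mathcal Q:\mathrm{KL}(q\|\gamma)\le n^2\}.$$

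**Definition 2 (Complexity).** The family $\mathcal Q$ has complexity at most $M$ if $\mathcal Q_0$ has a subset of size at most $e^M$ that comes within distance $e^{-3n}$ of every member of $\mathcal Q_0$.

The family of all Gaussians has complexity $O(n^4)$, and the family of all product densities has complexity $O(n^5)$ (Appendix A.6). A family indexed by $[-R,R]^D$, with $R\ge1$, that is $R$-Lipschitz from the sup norm to $L^1$ has complexity $O(D(n+\log R))$.

## 4 An Exact Mixture of Gaussians

### 4.1 Turning a sample into a component

Start from $x\sim p$ and reveal a noisy copy $y$. The conditional law of $x$ is nearly Gaussian. We then flip a coin whose probability depends on $x$, chosen so that the conditional law after heads is exactly Gaussian. After tails, the conditional law is another explicit smooth density, so we can repeat the step.

**Algorithm 1.** Given $x$, set $U_0=V$. For $k=0,1,2,\dots$:

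1. Set $L_k=4^k\beta$ and $h_k=1/(4nL_k)$. Draw $y_k\sim\mathcal N(x,h_k\mathbf I)$.
2. Define the functions
$$S_k(z)=U_k(y_k)+\nabla U_k(y_k)^\top(z-y_k)+\tfrac12L_k|z-y_k|^2,\qquad a_k(z)=\tfrac12e^{U_k(z)-S_k(z)}.$$
3. With probability $a_k(x)$, stop and return $\theta=(\mu,\sigma)$, where
$$\sigma^{-2}=L_k+\sum_{j\le k}\frac1{h_j},\qquad \mu=\sigma^2\Big(L_ky_k-\nabla U_k(y_k)+\sum_{j\le k}\frac{y_j}{h_j}\Big).$$
4. Otherwise set $U_{k+1}=U_k-\log(1-a_k)$ and continue with the same $x$.

### 4.2 Guarantee

**Theorem 1 (Zero bias without point masses).** *Let $p$ be $\beta$-smooth and let $x\sim p$. Algorithm 1 stops almost surely, and the law of $x$ given its output is $\mathcal N(\mu,\sigma^2\mathbf I)$. In particular, $m=p$. The expected number of rounds is at most $8/3$, and*

$$\mathbb E[\log\sigma^{-2}]\le\log(71n\beta).$$

*If $v=\frac1n\operatorname{tr}\operatorname{Cov}_p(x)$ is finite, then $\mathcal I\le\frac n2\log(71n\beta v)$.*

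Each round evaluates $V$ and $\nabla V$ at one new point. The normalizing constant is never needed.

Since $\mathbb E_q[f]=\mathbb E[f(x)\mid\theta]$, replacing independent samples by their components keeps every estimate unbiased and cannot increase its variance. The input may also be an imperfect sample with law $\tilde p$. The output mixture then has bias at most $\mathrm{KL}(\tilde p\|p)$, by the data-processing inequality.

Occasional very narrow components are unavoidable. An isotropic Gaussian mixture with $\sigma$ bounded below is real-analytic, and $p$ need not be.

## 5 Trading Bias for Information in High Dimension

### 5.1 Analytical results

Define

$$\ell(B)=\min\{n,\log(1+1/B)\},\qquad \ell(0)=n.$$

Allowing some bias permits wider components than Algorithm 1 produces.

**Theorem 2 (Isotropic Gaussians suffice).** *For every $p\in\mathcal P_n$ and $0\le B\le n$,*

$$F_{\mathcal G}(p,B)\le\frac n4\log\big(n\ell(B)\big)+\frac n2\log\log n+Cn.$$

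More expressive components cannot do much better.

**Theorem 3 (Lower bound for any family).** *Let $\mathcal Q$ have complexity at most $M$, where $n\le M\le e^n$.*

*(i) For every $0\le B\le n$ there is a $p\in\mathcal P_n$ with*

$$F_{\mathcal Q}(p,B)\ge\frac n4\log\big(n\ell(B)\big)-2n\log\log M-Cn.$$

*(ii) There is a $p\in\mathcal P_n$ with $F_{\mathcal Q}(p,0)\ge\frac n2\log n-Cn$.*

Both hard targets are random perturbations of $\gamma$ that lower the density on a finely scattered set. With high probability, no wide member of $\mathcal Q$ can avoid this set. A mixture that relies on wide components must then put too much mass on it.

**Corollary 1 (The worst-case front).** *Let $\mathcal Q\supseteq\mathcal G$ have complexity at most $M\in[n,e^n]$. Uniformly in $0\le B\le n$,*

$$\sup_{p\in\mathcal P_n}F_{\mathcal Q}(p,B)=\frac n4\log\big(n\ell(B)\big)+O(n\log\log M).$$

*At $B=0$, the supremum is $\frac n2\log n+O(n)$.*

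The leading term is the same for every $M\le\exp(n^{o(1)})$. It gives the following regimes, where $0\le b\le1$ and $k>0$ are fixed.

| KL bias | Information, in units of $n\log n$ | Component variance, up to logarithms |
|---|---|---|
| $n^b$ | $(1-b)/4$ | $n^{-(1-b)/2}$ |
| $n^{-k}$ | $1/4$ | $n^{-1/2}$ |
| $\exp(-n^b)$ | $(1+b)/4$ | $n^{-(1+b)/2}$ |
| $0$ | $1/2$ | $n^{-1}$ |

By (2), this is also the front between KL bias and KL variance whenever $\log T=o(n\log n)$. At zero bias, Algorithm 1 is worst-case optimal to within a constant number of nats per coordinate, even against families of exponential complexity.

### 5.2 Consequences for the interpolation parameter

Before approximating, Lange et al. propose to maximize $\mathcal L(\psi,\lambda)=\mathcal I-\lambda\,\mathbb E_\psi[\mathrm{KL}(q\|p)]$. By (1),

$$-\mathcal L(\psi,\lambda)=(\lambda-1)\,\mathcal I+\lambda\,\mathrm{KL}(m\|p),\tag{3}$$

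which we take as the definition when a term is infinite.

Let $\mathcal Q\supseteq\mathcal G$ and $\lambda>1$. Any mixture that scores at least as well as Algorithm 1 has $\mathcal I\le\frac n2\log(71n\beta v)$, a bound independent of $\lambda$. Maximizers of the exact objective therefore keep bounded information as $\lambda\downarrow1$. For these targets, the collapse to point masses in Lemma 4 of Lange et al. is an effect of the Fisher approximation.

The worst-case value of the exact objective also follows.

**Corollary 2 (Value of the exact objective).** *For $\mathcal Q$ as in Corollary 1 and $0<\varepsilon\le1$,*

$$\inf_{p\in\mathcal P_n}\ \sup_\psi\ \mathcal L(\psi,1+\varepsilon)=-\varepsilon\Big[\frac n4\log\big(n\ell(\varepsilon n)\big)+O(n\log\log M)\Big].$$

## 6 Discussion

**Summary:** A smooth target can always be represented without bias by Gaussians of positive width. For well-conditioned targets, we found the worst-case information cost of every level of bias to leading order. Enlarging the component family within subexponential complexity does not change that cost.

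**Time and space complexity:** Algorithm 1 evaluates $V(x)$ once. Round $k$ obtains $U_k(y_k)$ and $\nabla U_k(y_k)$ from $V(y_k)$, $\nabla V(y_k)$ and the stored quadratics $S_0,\dots,S_{k-1}$, in $O((k+1)n)$ operations. The number of rounds has a geometric tail. Apart from target evaluations, expected time and memory are therefore $O(n)$ per component.

**Related work:** The framework is due to Lange et al. [2021], building on Jaakkola and Jordan [1998]. Exact Gaussian scale mixtures are classical for special symmetric densities [Andrews and Mallows, 1974]. Huix et al. [2024] study VI with finitely many Gaussians of a fixed variance.

For product components, $F_{\mathcal Q}(p,0)$ is the multivariate form of the common information of Wyner [1975]. Li and El Gamal [2017] bound it for log-concave targets by the dual total correlation plus $O(n^2)$, using uniform distributions on boxes. Austin [2020] and Eldan [2020] give low-information decompositions whose pieces are nearly product measures in transport distance or covariance. These results do not give Gaussian components or a matching curve in KL bias.

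The closest work to our upper bounds concerns the proximal sampler [Lee et al., 2021], which samples $x$ given a noisy copy. Exact rejection sampling handles this step at noise variance of order $1/n$. Fan et al. [2023] handle it approximately at variance about $n^{-1/2}$, and Chen et al. [2026] give a high-accuracy method using only gradients. Our estimate (A.4) is the concentration argument of Fan et al., and the case $B\ge1$ of Theorem 2 follows from it directly. What is new in our upper bounds is that the non-Gaussian remainder is itself decomposed exactly. Theorem 3 shows that both variance scales are forced on mixtures, however they are computed.

Splitting off a simple minorant goes back at least to Nummelin [1978], and conditioning on earlier rejections resembles delayed rejection [Tierney and Mira, 1999]. Hegazy et al. [2024] use a recursive decomposition in one dimension to obtain exactly Gaussian quantization noise. Our hard targets are related to the oscillatory perturbations of a Gaussian that Chewi et al. [2021] use against Metropolis-adjusted Langevin sampling. Lemma 2 adapts the random-sample technique behind $\varepsilon$-nets [Haussler and Welzl, 1987].

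**Limitations and future work:** At positive bias, our bounds differ by $O(n\log\log n)$ for polynomial-complexity families. They are asymptotic, and we have not optimized constants or run experiments. They are also worst-case bounds. For a product target in $\mathcal P_n$, running Algorithm 1 on each coordinate gives zero bias with $O(n)$ information.

Algorithm 1 needs an input sample and a valid $\beta$. Its components are narrow in high dimension, so the variance reduction may be small for slowly varying integrands. We do not bound the cost of sampling the intermediate mixtures in Theorem 2, or determine how the front depends on a growing condition number.

## References

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Royal Statistical Society B*, 1974.

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020. arXiv:1809.10272.

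F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

J. Fan, B. Yuan, and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023. arXiv:2302.10081.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut. Compression with exact error distribution for federated learning. *AISTATS*, 2024.

T. Huix, A. Korba, A. Durmus, and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.

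T. S. Jaakkola and M. I. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

R. D. Lange, A. S. Benjamin, R. M. Haefner, and X. Pitkow. Interpolating between sampling and variational inference with infinite stochastic mixtures. arXiv:2110.09618, 2021.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 2017. arXiv:1601.05875.

B. Matérn. *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut, 1960.

E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

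L. Tierney and A. Mira. Some adaptive Monte Carlo methods for Bayesian inference. *Statistics in Medicine*, 1999.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## A Proofs and Derivations

We use two elementary facts. If $g\ge0$ and $\nabla^2g\preceq L\mathbf I$, evaluating $g$ at $z-\nabla g(z)/L$ shows that

$$|\nabla g|^2\le2Lg.\tag{A.1}$$

If the components lie in $\mathcal G$ and $\mathbb E_m|x-x_0|^2\le nv$, then (1) with $p'=\mathcal N(x_0,v\mathbf I)$ gives

$$\mathcal I\le\frac n2\,\mathbb E_\psi\big[\log(v/\sigma^2)\big].\tag{A.2}$$

### A.1 Exactness of the algorithm

**Proof of Theorem 1:** We first show by induction that $\|\nabla^2U_k\|\le L_k$. This holds for $k=0$. Assume it for $k$, and let $g=S_k-U_k$. Both $g$ and $\nabla g$ vanish at $y_k$, and $0\preceq\nabla^2g\preceq2L_k\mathbf I$. Hence

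$$0\le g(z)\le L_k|z-y_k|^2,\qquad |\nabla g|^2\le4L_kg.$$

In particular, $0<a_k\le\frac12$.

We have $U_{k+1}=U_k+\varphi(g)$, where $\varphi(g)=-\log(1-\frac12e^{-g})$. For $g\ge0$, its derivatives satisfy $-1\le\varphi'\le0$ and $0\le\varphi''\le2e^{-g}$. Since $ge^{-g}\le1/e$,

$$-2L_k\mathbf I\preceq\varphi'\,\nabla^2g+\varphi''\,\nabla g\nabla g^\top\preceq\frac8eL_k\mathbf I.$$

Thus $\|\nabla^2U_{k+1}\|\le4L_k$, which completes the induction.

Let $K$ be the index of the last round. Given $x$ and all earlier rounds, round $k$ stops with probability at least

$$\tfrac12\,\mathbb E\,e^{-L_k|x-y_k|^2}\ge\tfrac12e^{-L_kh_kn}=\tfrac12e^{-1/4}>\tfrac38,$$

by Jensen's inequality. So $\Pr(K\ge k)\le(5/8)^k$ and $\mathbb E[K]\le5/3$.

The functions $U_j,S_j,a_j$ are determined by $y_0,\dots,y_j$, and $e^{-V}\prod_{j<k}(1-a_j)=e^{-U_k}$. Write $Z=\int e^{-V}$. On the event $K=k$, the joint density of $(x,y_0,\dots,y_k)$ is

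$$p(x)\,a_k(x)\prod_{j<k}\big(1-a_j(x)\big)\prod_{j\le k}\mathcal N(y_j;x,h_j\mathbf I)=\frac{e^{-S_k(x)}}{2Z}\prod_{j\le k}\mathcal N(y_j;x,h_j\mathbf I).$$

As a function of $x$, the right side is proportional to the Gaussian returned in step 3. This Gaussian is therefore the law of $x$ given $(K,y_0,\dots,y_K)$, and hence also given $\theta$.

Finally, $\sigma^{-2}\le(1+16n/3)\,4^K\beta\le7n\beta\,4^K$, and $7\cdot4^{5/3}<71$. The bound on $\mathcal I$ follows from (A.2). ∎

### A.2 Wider components at positive bias

**Proof of Theorem 2:** Let $x_0$ be the mode of $p$. The two Hessian bounds give $p(x)\le\pi^{-n/2}e^{-|x-x_0|^2/4}$, so $\mathbb E_p\,e^{|x-x_0|^2/8}\le8^{n/2}$. The inequality $\mathbb E_mf\le\mathrm{KL}(m\|p)+\log\mathbb E_pe^f$ then yields

$$\mathrm{KL}(m\|p)\le n\quad\Longrightarrow\quad\mathbb E_m|x-x_0|^2\le17n.\tag{A.3}$$

By (A.2), it remains to control the bias and $\mathbb E[\log\sigma^{-2}]$. Write $\ell=\ell(B)$. If $\ell=n$, Theorem 1 gives zero bias and $\mathcal I\le\frac n2\log n+Cn$. Assume from now on that $\ell<n$.

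Draw $x\sim p$ and $y\sim\mathcal N(x,h\mathbf I)$. Let $p_y$ be the law of $x$ given $y$, let $\mu$ be its mode, and put $q_y=\mathcal N(\mu,h\mathbf I)$. Define

$$D(x)=V(x)-V(\mu)-\nabla V(\mu)^\top(x-\mu),\qquad W=D-\mathbb E_{q_y}D.$$

Then $p_y\propto q_ye^{-W}$. Also $0\le D\le|x-\mu|^2$ and $|\nabla D|\le2|x-\mu|$.

The Maurey–Pisier inequality [Pisier, 1986] states that, for an integrable $C^1$ function $f$ of a standard Gaussian vector,

$$\mathbb E\,e^{t(f-\mathbb Ef)}\le\mathbb E\,e^{\pi^2t^2|\nabla f|^2/8}.$$

Take $f(\xi)=D(\mu+\sqrt h\,\xi)$, for which $|\nabla f|\le2h|\xi|$. For $|t|h\le1/5$, we get

$$\mathbb E_{q_y}e^{tW}\le(1-\pi^2t^2h^2)^{-n/2}\le e^{10t^2h^2n}.\tag{A.4}$$

*Case $B\ge1$.* Set $h=\frac15\sqrt{B/n}$ and $m=\mathbb E_y[q_y]$. By (A.4),

$$\mathrm{KL}(q_y\|p_y)=\log\mathbb E_{q_y}e^{-W}\le B.$$

Joint convexity of KL gives $\mathrm{KL}(m\|p)\le B$. Since $1/B\le2\ell$, we have $1/h\le C\sqrt{n\ell}$, which proves this case.

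*Case $B<1$.* Here $\ell>\log2$ and $B\ge e^{-\ell}$. Set

$$\delta=\frac1{\log n},\qquad h=\frac{\delta}{10\sqrt{n\ell}},\qquad t=\frac{2\ell}\delta.$$

Then $th\le1/5$. Using $w_+\le e^{tw}/t$ and (A.4),

$$\mathbb E_{q_y}(W-\delta)_+\le t^{-1}e^{-2\ell+2\ell/5}\le\delta e^{-\ell}\le\min\{\delta,B\}.\tag{A.5}$$

Fix a smooth function $\chi_1$ with $0\le\chi_1'\le1$ that equals $w$ for $w\le1$ and is constant for $w\ge2$. Let $\chi(w)=\delta\chi_1(w/\delta)$. Then $\chi\le2\delta$ and $0\le w-\chi(w)\le(w-\delta)_+$.

Put $a=e^{\chi(W)-3\delta}\le e^{-\delta}$, and split $p_y$ into two probability densities:

$$p_y=\tau_yp_y^++(1-\tau_y)p_y^-,\qquad p_y^+\propto a\,p_y,\qquad p_y^-\propto(1-a)\,p_y.$$

The first part is almost Gaussian. Since $p_y^+\propto q_ye^{-(W-\chi(W))}$ with normalizer at most one, (A.5) gives $\mathrm{KL}(q_y\|p_y^+)\le B$.

It also carries almost all the mass. By Jensen's inequality, (A.4) and (A.5),

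$$\tau_y=\frac{e^{-3\delta}\,\mathbb E_{q_y}e^{-(W-\chi(W))}}{\mathbb E_{q_y}e^{-W}}\ge e^{-4\delta-10h^2n}\ge1-5\delta.$$

The second part is smooth. Let $\varphi(w)=-\log(1-e^{\chi(w)-3\delta})$. Then $|\varphi'|\le C/\delta$ and $|\varphi''|\le C/\delta^2$, and both derivatives vanish for $w\ge2\delta$. Where $W\le2\delta$, we have $D\le hn+2\delta\le n$, so $|\nabla D|^2\le4n$ by (A.1). Therefore

$$\|\nabla^2\log p_y^-\|\le2+\frac1h+\frac C\delta+\frac{Cn}{\delta^2}\le n^2.$$

Now define $m=\mathbb E_y[\tau_yq_y+(1-\tau_y)p_y^-]$, and expand each $p_y^-$ exactly into isotropic Gaussians by Theorem 1 with $\beta=n^2$. Joint convexity gives $\mathrm{KL}(m\|p)\le B$. The widths satisfy

$$\mathbb E[\log\sigma^{-2}]\le\log\frac1h+5\delta\log(71n^3)\le\frac12\log(n\ell)+\log\log n+C.$$

Equations (A.2) and (A.3) finish the proof. ∎

### A.3 Wide components cannot avoid a random set

Fix $\mathcal Q$ and $M$ as in Theorem 3. We measure how much of a component is spread out at level $t$ by

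$$w_q(t)=\sum_c\min\{q(c),e^t\gamma(c)\}\quad\text{for }q\in\mathcal Q_0,$$

and set $w_q=0$ for other $q$. The average $w(t)=\mathbb E_\psi[w_q(t)]$ is nondecreasing in $t$. The first lemma shows that small $w$ forces large information.

**Lemma 1.** *Suppose $p\le e^{2n}\gamma$ and $\mathrm{KL}(m\|p)\le n$. For $0\le t\le n\log n$,*

$$\mathcal I\ge\int_0^t\big(1-w(t')\big)\,dt'-4n.$$

**Proof:** Partition $\mathbb R^n$ into the cells and their complement $O$, for which $\gamma(O)\le2ne^{-n^2/2}$. For $q\in\mathcal Q_0$, the pieces whose $q$-mass is at most $e^{t'}$ times their $\gamma$-mass have total $q$-mass at most $w_q(t')+e^{t'}\gamma(O)$.

Apply data processing to this partition and use $q\log_+(\gamma/q)\le\gamma$. This gives

$$\mathrm{KL}(q\|\gamma)\ge\sum_{\text{pieces}}q\log_+\frac q\gamma-1\ge\int_0^t\big(1-w_q(t')\big)\,dt'-e^t\gamma(O)-1.$$

The final bound also holds for $q\notin\mathcal Q_0$, since then $\mathrm{KL}(q\|\gamma)>n^2\ge t$. Note that $e^t\gamma(O)\le1$. Average over $\psi$ and apply (1), using $\mathrm{KL}(m\|\gamma)\le3n$. ∎

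The second lemma shows that large $w$ forces mass onto a random set, even if $\psi$ is chosen after seeing the set.

**Lemma 2.** *Let $e^{-2n}\le\alpha\le1$ and $N=\lceil16M/\alpha\rceil$. Fix a reflexive, symmetric neighbor relation on cells, under which the neighbors of any cell have total $\gamma$-mass at most $\nu$. Let $A$ be a random set of cells. Assume that, for any $N$ cells of which no two are neighbors, the number $H$ of them in $A$ satisfies*

$$\mathbb E[2^{-H}]\le2e^{-N\alpha/4}.\tag{A.6}$$

*Set $t=\log(1/\nu)-7n$. With probability at least $1-4e^{-n}$, every mixing distribution on $\mathcal Q$ satisfies*

$$m(A)\ge\frac\alpha{32}\Big(w(t)-\frac2n\Big).$$

**Proof:** For any such list of $N$ cells, Markov's inequality and (A.6) give

$$\Pr(H\le N\alpha/8)\le2e^{-N\alpha/8}\le2e^{-2M}.\tag{A.7}$$

Fix a member $q$ of the finite subset in Definition 2, and suppose $w_q(t)\ge1/n$. Define a distribution on cells by

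$$f(c)=\frac{\min\{q(c),e^t\gamma(c)\}}{w_q(t)}\le ne^t\gamma(c).$$

Draw $N$ cells from $f$, independently of each other and of $A$. Since $N\le17e^{3n}$, the probability that some two are neighbors is at most $N^2ne^t\nu\le1/4$.

Condition on any $A$ with $f(A)<\alpha/32$. By Markov's inequality, more than $N\alpha/8$ of the draws fall in $A$ with probability at most $1/4$. So, with conditional probability at least $1/2$, the draws contain no neighbors and at most $N\alpha/8$ of them fall in $A$. Conditioning instead on the draws and using (A.7), we obtain

$$\Pr\big(f(A)<\alpha/32\big)\le4e^{-2M}.$$

By a union bound, with probability at least $1-4e^{-M}$, every member of the finite subset satisfies

$$q(A)\ge\frac\alpha{32}\Big(w_q(t)-\frac1n\Big).$$

For members with $w_q(t)<1/n$, this is trivial.

On $\mathcal Q_0$, both $q(A)$ and $w_q(t)$ are 1-Lipschitz for $d$. Since $e^{-3n}(1+32/\alpha)\le1/n$, the inequality extends to all of $\mathcal Q_0$ with $2/n$ in place of $1/n$. It is trivial outside $\mathcal Q_0$. Averaging over $\psi$ proves the lemma. ∎

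### A.4 A hard target for each level of bias

We use two standard results on centered Gaussian processes [Vershynin, 2018, Chapters 7–8].

- *Dudley's inequality:* the expected supremum is at most $C\int_0^\infty\sqrt{\log N(\eta)}\,d\eta$, where $N(\eta)$ is the covering number of the index set in the $L^2$ distance of the process.
- *Slepian's inequality:* if $X$ and $Y$ have equal variances and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$, then $\Pr(\max_iX_i\le u)\le\Pr(\max_iY_i\le u)$.

Let $\bar\Phi$ be the standard normal upper tail. For $u\ge0$, it satisfies $\bar\Phi(u)\ge e^{-3u^2/4}/C$ and $-(\log\bar\Phi)'(u)\le u+1$. A ball of radius $r$ in $\mathbb R^n$ has volume at most $(18r^2/n)^{n/2}$.

**Proof of Theorem 3(i):** Write $\Lambda=\log n$ and $\ell=\ell(B)$. If $n\ell<\Lambda^6$, the claimed bound is negative. Otherwise set

$$\kappa=\frac{\Lambda^2}{\sqrt\ell}\le\frac{\sqrt n}\Lambda,\qquad s^2=\frac{\sqrt{\ell/n}}{\Lambda^3}\le1.$$

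With independent standard normal coefficients $g_\epsilon,g_\epsilon'$, define

$$G(x)=2^{-n/2}\sum_{\epsilon\in\{\pm1\}^n}\big(g_\epsilon\cos(s\,\epsilon^\top x)+g'_\epsilon\sin(s\,\epsilon^\top x)\big).$$

This field has covariance $\prod_i\cos(s(x_i-x_i'))$. The target will be $p=\gamma e^{\kappa G}/Z$ for a suitable realization of $G$, where $Z$ normalizes $p$.

*Step 1: the target is well-conditioned.* Temporarily take $s=1$. For $k\in\{0,1,2\}$, consider the directional derivatives $\partial_\omega^kG(x)$, indexed by $x\in[0,2\pi]^n$ and unit vectors $\omega$. Their variances are at most $3$. With $\epsilon$ uniform on $\{\pm1\}^n$, their squared $L^2$ increments are

$$\mathbb E_\epsilon\Big|(\epsilon^\top\omega)^ke^{i\epsilon^\top x}-(\epsilon^\top\omega')^ke^{i\epsilon^\top x'}\Big|^2\le C\big(|x-x'|^2+|\omega-\omega'|^2\big),$$

by Cauchy–Schwarz and the moment bound $\mathbb E|\epsilon^\top z|^8\le C|z|^8$.

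The covering numbers are thus at most $(C\sqrt n/\eta)^{2n}$, and the $L^2$ diameter is at most $C$. Dudley's inequality bounds the expected supremum of the absolute value by $C\sqrt{n\Lambda}$.

Periodicity, rescaling and Markov's inequality now show that, with probability at least $0.9$,

$$\sup_{x\in\mathbb R^n}\|\nabla^kG(x)\|\le Cs^k\sqrt{n\Lambda}\qquad(k=0,1,2).$$

On this event $\|\kappa\nabla^2G\|\le C\Lambda^{-1/2}\le\frac12$, so $p\in\mathcal P_n$. Also $|\kappa G|\le n$ and $|\kappa\nabla G|\le n$. Hence $p\le e^{2n}\gamma$, and $\kappa G$ varies by at most $1$ on each cell.

*Step 2: neighbors.* Let $r^2=6(\log M)/s^2$. Call two cells neighbors if the difference of their centers is within $r$ of the lattice $(\pi/s)\mathbb Z^n$. Since $|\cos z|\le e^{-z^2/2}$ for $|z|\le\pi/2$, the covariance of $G$ between non-neighboring centers is at most $\rho=M^{-3}$.

The sum of the one-dimensional standard normal density over any shift of $(\pi/s)\mathbb Z$ is at most $(2\pi)^{-1/2}+s/\pi<1$. The neighbors of a cell therefore have $\gamma$-mass at most the volume of a ball of radius $2r$. We may take $\nu=(72r^2/n)^{n/2}$, which gives

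$$t=\frac n2\log\frac{\sqrt{n\ell}}{432\,\Lambda^3\log M}-7n\ \ge\ \frac n4\log(n\ell)-2n\log\log M-Cn.\tag{A.8}$$

We may assume $t\ge0$, since otherwise there is nothing to prove. Also $t\le n\Lambda/2$.

*Step 3: level sets satisfy (A.6).* For $0<u\le\sqrt n$, let $A_u^+$ and $A_u^-$ be the sets of cells whose centers have $G>u$ and $G<-u$, respectively. The two sets have the same law. We verify (A.6) for $A_u^+$ with $\alpha=\bar\Phi(u)\ge e^{-2n}$.

Fix $N$ cells of which no two are neighbors. The quantity $2^{-H}$ is the probability that a uniformly random subset of these cells misses $A_u^+$. Apply Slepian's inequality to each subset. It follows that $\mathbb E[2^{-H}]$ can only increase if we replace the field values by

$$Y_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i,$$

where $\xi_0,\dots,\xi_N$ are independent standard normals.

Let $z=\sqrt{N\alpha/2}\le3\sqrt M$. Given any value $\xi_0\ge-z$, the events $Y_i>u$ are independent. Each has probability at least $\bar\Phi(u')$, where

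$$u'=\frac{u+\sqrt\rho\,z}{\sqrt{1-\rho}}\le u+\frac7n.$$

The bound on $(\log\bar\Phi)'$ gives $\bar\Phi(u')\ge\alpha/2$. Therefore

$$\mathbb E[2^{-H}]\le e^{-z^2/2}+(1-\alpha/4)^N\le2e^{-N\alpha/4}.$$

*Step 4: choosing the realization.* Now let $A=A^-_{\sqrt\ell}$ and $\alpha=\bar\Phi(\sqrt\ell)$. With positive probability, the event of Step 1 and the following three statements all hold.

- Every mixture has $m(A)\ge\frac\alpha{32}(w(t)-2/n)$, by Lemma 2.
- $\gamma(A_\kappa^+)\ge\bar\Phi(\kappa)/64$, by Lemma 2 applied to the family $\{\gamma\}$.
- $\gamma(A)\le10\alpha$, which fails with probability at most $0.1$ by Markov's inequality.

Fix such a realization. Integrating over $A_\kappa^+$ gives

$$Z\ge e^{\kappa^2-1}\,\bar\Phi(\kappa)/64\ge e^{\kappa^2/4}/C.$$

On $A$ we have $\kappa G\le1-\Lambda^2$, so

$$p(A)\le C\alpha\exp\Big(-\Lambda^2-\frac{\Lambda^4}{4\ell}\Big).\tag{A.9}$$

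*Step 5: small bias forces small $w$.* Let $\mathrm{KL}(m\|p)\le B$, and suppose $w(t)\ge1/\Lambda$. Then $m(A)\ge\alpha/(64\Lambda)$. Data processing on $\{A,A^c\}$ and (A.9) give

$$B\ge m(A)\Big(\log\frac{m(A)}{p(A)}-1\Big)\ge\frac{\alpha}{64\Lambda}\cdot\frac{\Lambda^2}2\Big(1+\frac1\ell\Big)\ge\frac\Lambda C\,e^{-\ell}\Big(1+\frac1\ell\Big).$$

But the definition of $\ell$ gives $B\le1/(e^\ell-1)\le e^{-\ell}(1+1/\ell)$. This is a contradiction for large $n$.

Thus $w(t)<1/\Lambda$. Lemma 1 gives $\mathcal I\ge t(1-1/\Lambda)-4n\ge t-5n$, and (A.8) completes the proof. ∎

### A.5 A sharper bound at zero bias

**Proof of Theorem 3(ii):** We lower the density on random balls at several scales.

Fix a smooth radial function $b:\mathbb R^n\to[0,1]$ that equals $1$ for $|x|\le\frac12$ and $0$ for $|x|\ge1$. Using the same radial profile in every dimension, we have $\|\nabla^2b\|\le R^2$ for an absolute constant $R\ge1$. Let $r_j=2^jR$ for $1\le j\le J=\lceil\log_2n\rceil$.

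For each $j$, take a homogeneous Poisson process with one expected point per ball of radius $2r_j$. Let $X_j$ consist of its points that have no other point within $2r_j$. This is the hard-core process of Matérn [1960]. For $0<\zeta\le1$, the balls of radius $\zeta r_j$ around $X_j$ are disjoint, and they cover any given location with probability $e^{-1}(\zeta/2)^n$.

Define

$$p(x)=\frac{\gamma(x)}Z\exp\Big(-\sum_{j=1}^J\,j\sum_{z\in X_j}b\big((x-z)/r_j\big)\Big).$$

At each scale the supports are disjoint. The Hessian of the perturbation therefore has norm at most $\sum_jj4^{-j}<\frac12$, so $p\in\mathcal P_n$.

Let $A_j$ be the set of cells whose centers lie within $r_j/3$ of $X_j$. Each cell belongs to $A_j$ with probability $\alpha=e^{-1}6^{-n}\ge e^{-2n}$. Membership depends only on the Poisson process within $7r_j/3$ of the center.

At scale $j$, call two cells neighbors if their centers are within $5r_j$. For a list of cells with no neighbors, the membership events are independent. Hence $\mathbb E[2^{-H}]=(1-\alpha/2)^N$, and (A.6) holds. Bounding $\nu$ by the volume of a ball of radius $6r_j$, we may apply Lemma 2 at the level

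$$t_j=\frac n2\log\frac n{648\,r_j^2}-7n.$$

With positive probability, the following statements all hold.

- The conclusion of Lemma 2 holds for every $j\le J$. This fails with probability at most $4Je^{-n}$.
- $\gamma(A_j)\le10\cdot2^j\alpha$ for every $j$. This fails with probability at most $0.1$.
- The union of the supports of all the bumps has $\gamma$-mass at most $\frac12$. This fails with probability at most $2J2^{-n}$.

Fix such a realization. Then $Z\ge\frac12$ and $p\le2\gamma$. Every cell of $A_j$ lies where a bump of scale $j$ equals one, so

$$p(A_j)\le2e^{-j}\gamma(A_j)\le20(2/e)^j\alpha.$$

If $m=p$, Lemma 2 now gives $w(t_j)\le640(2/e)^j+2/n$. Since $t_j-t_{j+1}=n\log2$ and $t_J<0$,

$$\int_0^{t_1}w(t)\,dt\le n\log2\sum_{j=1}^Jw(t_j)\le Cn.$$

Lemma 1 yields $\mathcal I\ge t_1-Cn\ge\frac n2\log n-Cn$. ∎

### A.6 Corollaries and examples

**Proof of Corollary 1:** The first statement combines Theorems 2 and 3(i). The second combines Theorem 1, (A.3) and Theorem 3(ii). ∎

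**Proof of Corollary 2:** We bound $\sup_p\inf_\psi(-\mathcal L)$ using (3). Theorem 2 with $B=\varepsilon n$ gives the upper bound, because $(1+\varepsilon)B\le2\varepsilon n$.

For the lower bound, suppose first that $\varepsilon\log n>1$. Then $n\ell(\varepsilon n)\le1/\varepsilon<\log n$. The main term is absorbed in the error, and $-\mathcal L\ge0$ suffices.

Otherwise, take the target of Theorem 3(i) for $B'=\varepsilon n\log n\le n$. A mixture with bias above $B'$ has $-\mathcal L\ge\varepsilon n\log n$, which exceeds the main term. A mixture with bias at most $B'$ has

$$-\mathcal L\ge\varepsilon\Big[\frac n4\log\big(n\ell(B')\big)-2n\log\log M-Cn\Big].$$

Concavity of $z\mapsto\min\{n,\log(1+z)\}$ gives $\ell(B')\ge\ell(\varepsilon n)/\log n$, which proves the claim. ∎

**Complexity of the examples:** In each case we divide $\mathcal Q_0$ into classes of diameter at most $e^{-3n}$ and keep one member of each class.

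For a Gaussian, $\mathrm{KL}(q\|\gamma)\le n^2$ forces $|\mu|\le2n$ and places the covariance eigenvalues in $[e^{-3n^2},5n^2]$. Round its $O(n^2)$ parameters to precision $e^{-Cn^2}$. The Gaussian KL formula and Pinsker's inequality give the required diameter, so $M=O(n^4)$.

For a product density, the cell masses are determined by $2n^4$ marginal interval masses, and $d$ is at most the sum of the differences in these masses. Rounding each to precision $e^{-3n}/(2n^4)$ gives $M=O(n^5)$.

For an $R$-Lipschitz family on $[-R,R]^D$, rounding each parameter to precision $e^{-3n}/R$ gives $M=O(D(n+\log R))$.
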